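\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\na}{\nabla}
\newcommand{\ve}{\varepsilon}
\newcommand{\by}{\bar y}
\newcommand{\bu}{\bar u}
\newcommand{\bh}{\bar h}
\newcommand{\bpsi}{\bar\psi}

\begin{document}
\title{Plateaus and the adjoint equation in optimal control of singular $p$-Laplacian equations: the exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

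\begin{quote}
\footnotesize {\bf Abstract.} We study box-constrained optimal control of $-\Delta_py=f(y)+u$ with $1<p<2$. The function $f\in C^2$ need not be monotone, and the control cost $g(u)$ is affine, or of class $C^3$ with $g''>0$. The known maximum principle imposes the adjoint equation only where the gradient of the optimal state is nonzero. For $p>3/2$, in every dimension $n$, we prove that the right-hand side of this equation vanishes almost everywhere on the part of the critical set where the control is not saturated. For normal tracking problems whose target has nonzero gradient almost everywhere, this part therefore has measure zero. We also prove that the adjoint flux is locally integrable and that the adjoint equation holds in distributions across the unsaturated critical points. This is shown for $p>3/2$ if $g$ is affine or $n\le2$, and for $p>(5n-4)/(3n-2)$ otherwise. For every $p\le3/2$ there are counterexamples to both conclusions, even with $f=0$.
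\end{quote}

\section{Introduction}

Optimal control of equations that may have several solutions for one control goes back to Lions \cite{Lions} and to Bonnans and Casas \cite{BC}. For semilinear equations the theory is well developed; see Vexler \cite{Vexler} for recent first and second order conditions. The $p$-Laplacian brings a further difficulty, because its linearization is singular or degenerate on the critical set $Z=\{\na\by=0\}$ of the optimal state. For well-posed equations, Casas and Fern\'andez \cite{CF} and Lou \cite{Lou03} obtained optimality systems with an adjoint equation in $\Om\setminus Z$. Lou and Luan \cite{LL} extended this to multisolution equations with $1<p<2$, and pointed out that the resulting conditions look inadequate.

The simplest problem shows what is missing:
\begin{equation}\label{model}
\text{minimize }\ \frac12\int_\Om\big((y-y_d)^2+u^2\big)\,dx,\qquad -\Delta_py=u,\quad y|_{\partial\Om}=0,\quad |u|\le1 .
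\end{equation}
For every target $y_d$, the pair $(0,0)$ satisfies the conditions of \cite{LL} with adjoint state zero. It would also satisfy any adjoint equation tested only against functions in $H^1_0(\Om)$ whose gradient vanishes on $Z$. In fact the control-to-state map is homogeneous of degree $1/(p-1)>1$, so $u=0$ is a stationary point of the reduced cost. Two questions thus remain. Can an optimal state have a plateau, that is, a critical set of positive measure, which the data do not call for? And does the formally derived adjoint equation hold in all of $\Om$?

We show that $p=3/2$ is the critical exponent. Let the control cost be affine, or smooth and strongly convex, and leave aside the critical points at which the control saturates. For $3/2<p<2$ we prove that the right-hand side of the adjoint equation vanishes a.e.\ on $Z$. This is the counterpart for the adjoint equation of Lou's theorem \cite{Lou08} that $\Delta_p\by=0$ a.e.\ on $Z$. For \eqref{model} with a smooth target whose gradient is nonzero a.e., it gives $|Z|=0$. In contrast, for $p\le3/2$ the optimal state is identically zero for all small targets.

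We also prove the adjoint equation in distributions, with an integrable flux that vanishes on $Z$. The range is again $p>3/2$ for affine costs in every dimension and for strongly convex costs when $n\le2$. For strongly convex costs and $n\ge3$ we need $p>(5n-4)/(3n-2)$, a number smaller than $5/3$. To our knowledge these results are new even for $f=0$.

The coefficient $|\na\by|^{p-2}$ need not be integrable. However, the maximum condition keeps the source of the state equation away from zero wherever a suitable switching function is away from zero. This lets us apply weighted estimates of the type introduced by Damascelli and Sciunzi \cite{DS}, with powers of the switching function as cut-offs. We combine them with the refined Kato-type inequality used by Sarsa \cite{Sarsa} for $p$-harmonic functions, and with test functions of Boccardo--Gallou\"et type \cite{BG}. To exclude plateaus for strongly convex costs we use optimality a second time. We construct a compactly supported variation of the state, using the energy method for dead cores \cite{DV}. The exponent $3/2$ also occurs in the strong comparison principle, where it is due to hypersurfaces of critical points; see Le \cite{Le}. Our second example has this geometry.

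Section 2 states the problem and the results. Section 3 introduces approximation problems and their optimality conditions. Section 4 contains the estimates near the critical set. The main theorem is proved in Section 5, and the counterexamples are given in Section 6.

\section{Formulation of the control problem and the main results}

Let $1<p<2$, and let $\Om\subset\R^n$, $n\ge1$, be a bounded domain of class $C^{1,1}$. Write $\Delta_py=\Div(|\na y|^{p-2}\na y)$. The state equation and the cost are
\begin{equation}\label{state}
-\Delta_py=f(y)+u\ \text{ in }\Om,\qquad y=0\ \text{ on }\partial\Om,
\end{equation}
\[
J(y,u)=\int_\Om\big(f^0(x,y)+g(u)\big)\,dx .
\]
We make the following assumptions.

\medskip
(S1) Controls are measurable functions with values in $[a,b]$, where $a<b$.

(S2) $f\in C^2(\R)$.

(S3) $f^0(x,y)$ is measurable in $x$ and $C^1$ in $y$, and $f^0,f^0_y$ are bounded on $\Om\times[-M,M]$ for every $M$.

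(S4) Either $g$ is affine, or $g\in C^3([a,b])$ and $g''>0$ on $[a,b]$.

\medskip
A pair $(y,u)$ is admissible if $u$ is a control and $y\in W^{1,p}_0(\Om)\cap L^\infty(\Om)$ solves \eqref{state}. Under the subcritical growth condition of \cite{LL}, each weak solution is bounded.

\medskip
\noindent\textbf{Problem (P).} Minimize $J$ over all admissible pairs.

\medskip
For $t\ge0$, let $\val(t)$ be the infimum of $J$ when $[a,b]$ is replaced by $[a-t,b+t]$. Here and below, $g$ is extended to $\R$, as an affine function or as a $C^3$ function with $g''>0$.

Let $(\by,\bu)$ be an optimal pair. Then $\by\in C^1(\overline\Om)$, and we put
\[
Z=\{x\in\Om:\na\by(x)=0\},\qquad Z_0=\big\{x\in Z:-f(\by(x))\in\{a,b\}\big\}.
\]
By \cite{Lou08}, or by Lemma \ref{L31}(b) below, $\bu=-f(\by)$ a.e.\ on $Z$. Hence $Z\setminus Z_0$ agrees with $Z\cap\{a<\bu<b\}$ up to a null set. Given $\mu\ge0$ and $\bpsi\in H_0^1(\Om)$, define
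\[
k=f'(\by)\bpsi-\mu f^0_y(x,\by),\qquad
\sigma=\begin{cases}|\na\by|^{p-2}\Big(I+(p-2)\dfrac{\na\by\otimes\na\by}{|\na\by|^2}\Big)\na\bpsi&\text{in }\Om\setminus Z,\\ 0&\text{on }Z.\end{cases}
\]

\begin{Theorem}\label{T1}
Assume {\rm(S1)--(S4)} and $3/2<p<2$. Let $(\by,\bu)$ be an optimal pair of Problem {\rm(P)}. There exist $\mu\ge0$ and $\bpsi\in H^1_0(\Om)\cap L^\infty(\Om)$ such that
\begin{gather}
\mu+\|\bpsi\|_{L^2(\Om)}=1,\label{nontriv}\\
\bpsi\bu-\mu g(\bu)=\max_{a\le u\le b}\big(\bpsi u-\mu g(u)\big)\quad\text{a.e. in }\Om,\label{max}\\
-\Div\sigma=k\ \text{ in }\Om\setminus Z,\qquad \na\bpsi=0\ \text{ a.e. on }Z,\label{old}
\end{gather}
and the following statements hold.

{\rm(i)} $k=0$ a.e.\ on $Z\setminus Z_0$.

{\rm(ii)} Suppose that $g$ is affine, or that
\begin{equation}\label{pn}
p>\frac{5n-4}{3n-2},
\end{equation}
which is automatic for $n\le2$. Then $\sigma\in L^1_{\rm loc}(\Om\setminus Z_0)$ and
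\begin{equation}\label{dist}
\int_\Om\sigma\cdot\na\varphi\,dx=\int_\Om k\varphi\,dx\qquad\text{for all }\varphi\in C_c^\infty(\Om\setminus Z_0).
\end{equation}

{\rm(iii)} One can take $\mu>0$ if $f'(\by)\le0$ in $\Om$, or if $\val(t)\ge\val(0)-Ct$ for some $C$ and all small $t>0$.
\end{Theorem}

Conditions \eqref{nontriv}--\eqref{old} are those of \cite{LL}; the new assertions are (i) and (ii). The second condition in (iii) is calmness in the sense of Clarke \cite{Clarke}. Since $\val$ is monotone, it holds for the problem with bounds $a-t$, $b+t$ for almost every $t$ at which $\val(t)$ is finite.

\begin{Corollary}\label{C1}
In Theorem \ref{T1}, suppose that $\mu>0$.

{\rm(a)} We have $f^0_y(x,\by)=g'(\bu)f'(\by)$ a.e.\ on $Z\cap\{a<\bu<b\}$. If $g$ is affine, this holds a.e.\ on all of $\{a<\bu<b\}$.

{\rm(b)} If $f^0=\frac12(y-y_d)^2$, where $y_d\in W^{1,1}(\Om)\cap L^\infty(\Om)$ and $\na y_d\ne0$ a.e., then $Z\cap\{a<\bu<b\}$ has measure zero.
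\end{Corollary}

Thus an unsaturated plateau can lie only at stationary points of the static cost $s\mapsto f^0(x,s)+g(-f(s))$. For problem \eqref{model}, $Z_0$ is empty and $\mu>0$, so (b) gives $|Z|=0$. The exponent $3/2$ cannot be lowered.

\begin{Theorem}\label{T2}
Let $1<p\le3/2$.

{\rm(a)} For every $\Om$ there is $c>0$ such that $(0,0)$ is the unique optimal pair of \eqref{model} whenever $0<\|y_d\|_{L^\infty}<c$. Every multiplier satisfying \eqref{nontriv} and \eqref{max} then violates both Theorem \ref{T1}{\rm(i)} and \eqref{dist}.

{\rm(b)} Let $n\ge2$. For each alternative in {\rm(S4)} there is a problem with smooth data and $f=0$, and an optimal pair with $|Z|=0$ and $Z_0=\emptyset$, for which no nonzero $(\mu,\bpsi)\in[0,\infty)\times H^1_0(\Om)$ satisfies $\sigma\in L^1_{\rm loc}(\Om)$ and \eqref{dist}.
\end{Theorem}

\begin{Remark}
The set $Z_0$ has to be excluded for every $p\in(1,2)$. Take $f=0$, $[a,b]=[0,1]$, $f^0=y$ and $g=u^2$. Then $(0,0)$ is optimal and $Z=Z_0=\Om$. Conditions \eqref{nontriv} and \eqref{old} force $\bpsi=0$ and $k=-1$.
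\end{Remark}

\begin{Remark}
We do not know whether \eqref{dist} holds when $g''>0$, $n\ge3$ and $3/2<p\le(5n-4)/(3n-2)$. For $n=3$ this is the range $3/2<p\le11/7$. Assertion (i) and Corollary \ref{C1} do cover this range.
\end{Remark}

\section{Approximation problems and their optimality conditions}

Throughout,
\[
\theta=\frac{2-p}{p-1},\qquad\text{so that}\qquad 1+\theta=\frac1{p-1},\qquad p>\frac32\iff\theta<1 .
\]
To $\ve>0$ and a function $y$ we associate
\begin{gather*}
\rho=(\ve^2+|\na y|^2)^{1/2},\qquad v=\rho^{p-1},\qquad w=\rho^{p-2}=v^{-\theta},\qquad V=w\na y,\qquad h=-\Div V,\\
A=w\Big(I+(p-2)\frac{\na y\otimes\na y}{\rho^2}\Big),\qquad L=-\Div(A\na\,\cdot\,).
\end{gather*}
Then $|V|\le v$ and $(p-1)wI\le A\le wI$. For $\ve=0$ we put $V=|\na y|^{p-2}\na y$. We write $\bar V=|\na\by|^{p-2}\na\by$ and $\bh=f(\by)+\bu$.

For $\ve\in[0,1]$ and $h\in L^\infty(\Om)$, let $y=S_\ve h\in W^{1,p}_0(\Om)$ solve $-\Div V=h$. We use the following known facts.

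\begin{Lemma}\label{L31}
{\rm(a)} For $h$ in a bounded subset of $L^\infty(\Om)$, $S_\ve h$ is bounded in some $C^{1,\alpha}(\overline\Om)$, uniformly in $\ve\in[0,1]$. Hence $S_{\ve_j}h_j\to S_\ve h$ in $C^1(\overline\Om)$ if $\ve_j\to\ve$ and $h_j\to h$ weakly-$*$ in $L^\infty(\Om)$.

{\rm(b)} $\|V\|_{H^1(\Om)}\le C\|h\|_{L^2(\Om)}$, with $C$ independent of $\ve\in[0,1]$.

{\rm(c)} If $\ve>0$ and $n<s<\infty$, then $S_\ve:L^\infty(\Om)\to W^{2,s}(\Om)$ is of class $C^1$. Its derivative is $L^{-1}$, with zero boundary values.
\end{Lemma}

Part (a) is due to Lieberman \cite{Lieberman}; we also use the interior $C^{1,\alpha}$ estimate \cite{Tolksdorf}. Part (b) is the global estimate of Cianchi and Maz'ya \cite{CM}, and is elementary for $n=1$. Its constant depends only on $\Om$ and on the infimum and supremum of $t\,\frac{d}{dt}\log(\ve^2+t^2)^{(p-2)/2}$, which are $p-2$ and $0$ for every $\ve>0$. Part (c) follows from (a), linear $W^{2,s}$ theory \cite{GT} and the inverse function theorem.

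We regularize the operator and relax the control bounds in one step.

\medskip
\noindent\textbf{Problem $(P_{\ve,K})$.} Minimize $J(y,u)+\|y-\by\|_{L^2}^2+Kt$ over all $(y,u,t)$ with
\[
y=S_\ve(f(y)+u),\qquad \|y-\by\|_{L^\infty}\le1,\qquad 0\le t\le1,\qquad a-t\le u\le b+t .
\]

\begin{Lemma}\label{L32}
There are positive numbers $\ve_j\to0$ and $K_j$, and minimizers $(y_j,u_j,t_j)$ of $(P_{\ve_j,K_j})$, such that $y_j\to\by$ in $C^1(\overline\Om)$, $u_j\to\bu$ weakly-$*$ in $L^\infty(\Om)$, and $t_j\to0$. If $\val(t)\ge\val(0)-Ct$ for small $t>0$, then $K_j$ can be taken constant.
\end{Lemma}

\begin{proof}
Let $y^\ve=S_\ve\bh$, $u^\ve=\bh-f(y^\ve)$ and $t^\ve=\|u^\ve-\bu\|_{L^\infty}$. Then $t^\ve\to0$, and this triple is feasible for small $\ve$. Minimizers exist by Lemma \ref{L31}(a) and the convexity of $g$.

Take $K_j=j$, and $\ve_j\to0$ so fast that $K_jt^{\ve_j}\to0$. The minimum is then at most $J(\by,\bu)+o(1)$. Since $J$ is uniformly bounded on the feasible sets, $t_j\to0$. Any subsequential limit $(y,u)$ is therefore admissible, and satisfies $J(y,u)+\|y-\by\|_{L^2}^2\le J(\by,\bu)$. Hence $y=\by$, and so $u=\bu$.

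Under the last assumption, fix $K$ so large that $J(y,u)+(K-1)t\ge J(\by,\bu)$ for all feasible triples with $\ve=0$. With $K_j=K$, any limit $(y,u,t)$ satisfies $\|y-\by\|_{L^2}^2+t\le0$.
\end{proof}

Quantities associated with $(\ve_j,y_j)$ carry the index $j$. In particular, $h_j=f(y_j)+u_j$.

\begin{Proposition}\label{P33}
For large $j$ there are $\mu_j>0$ and $\psi_j\in H^1_0(\Om)\cap\bigcap_{s<\infty}W^{2,s}(\Om)$ such that $\mu_j+\|\psi_j\|_{L^2}=1$,
\begin{equation}\label{adjj}
L_j\psi_j=k_j:=f'(y_j)\psi_j-\mu_j\big(f^0_y(x,y_j)+2(y_j-\by)\big),
\end{equation}
and $u_j$ maximizes $\psi_ju-\mu_jg(u)$ over $[a-t_j,b+t_j]$ a.e. Moreover,
\begin{equation}\label{basic}
\|\psi_j\|_{L^\infty}+\|k_j\|_{L^\infty}+\int_\Om w_j|\na\psi_j|^2\le C .
\end{equation}
Along a subsequence, $\mu_j\to\mu$ and $\psi_j\to\bpsi$ weakly in $H^1_0(\Om)$. The limit satisfies \eqref{nontriv}--\eqref{old} and Theorem \ref{T1}{\rm(iii)}.
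\end{Proposition}

\begin{proof}
Regard $(h,t)\in L^\infty(\Om)\times\R$ as the unknown, with $y=S_{\ve_j}h$ and $u=h-f(y)$. For large $j$ the constraints $\|y-\by\|_{L^\infty}\le1$ and $t\le1$ are inactive. The others are inequalities for cones with nonempty interior, and increasing $t$ makes all of them strict. The Kuhn--Tucker theorem \cite[Section 9.4]{Luenberger} gives nonnegative $\pi_\pm\in(L^\infty)^*$ with
\[
\langle\pi_++\pi_-,1\rangle\le K_j,\qquad \langle\pi_+,b+t_j-u_j\rangle=\langle\pi_-,u_j-a+t_j\rangle=0,
\]
such that $\hat\psi=g'(u_j)+\pi_+-\pi_-$ satisfies
\[
\langle\hat\psi,e\rangle=\big\langle f'(y_j)\hat\psi-f^0_y(x,y_j)-2(y_j-\by),\,L_j^{-1}e\big\rangle\qquad\text{for all }e\in L^\infty(\Om).
\]
For $s>n$ the right-hand side is continuous in $e\in L^s$. So $\hat\psi$ is a function in $L^{s'}$, and by bootstrapping it lies in $H^1_0\cap W^{2,s}$ for all $s$. Complementarity gives $\int(\hat\psi-g'(u_j))(u-u_j)\le0$ whenever $a-t_j\le u\le b+t_j$. As $g$ is convex, this is the maximum condition. Put $\mu_j=(1+\|\hat\psi\|_{L^2})^{-1}$ and $\psi_j=\mu_j\hat\psi$. Then $\|\psi_j\|_{L^1}\le(K_j+C)\mu_j$.

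Since $p<2$, we have $w_j\ge c>0$. Testing \eqref{adjj} with $\psi_j$ gives the energy bound. Moser's iteration with the test functions $|\psi_j|^s\psi_j$ uses only the lower bound for $A_j$, and gives the rest of \eqref{basic}.

Along a subsequence, $\psi_j\to\bpsi$ and $k_j\to k$ in $L^2$, so \eqref{nontriv} holds. The integrated maximum condition passes to the limit by convexity of $g$, giving \eqref{max}. The $A_j$ converge locally uniformly in $\Om\setminus Z$, so $A_j\na\psi_j\to\sigma$ weakly in $L^2_{\rm loc}(\Om\setminus Z)$. Also $w_j\to\infty$ uniformly on $Z$. These facts give \eqref{old}.

Suppose that $\mu=0$. If $K_j$ is constant, the $L^1$ bound gives $\bpsi=0$. If $f'(\by)\le0$, then $c\int|\na\bpsi|^2\le\lim\int k_j\psi_j\le0$. Either contradicts \eqref{nontriv}.
\end{proof}

We next record how the maximum condition ties the source to the adjoint state. Define the switching function $\phi_j$ by
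\[
\ell(s)=g'(-f(s)),\qquad \phi_j=\psi_j-\mu_j\ell(y_j).
\]
Note that $\ell\in C^2$. A ball $B\Subset\Om$ is called \emph{good} if $-f(\by)\notin\{a,b\}$ on $\overline B$. Every point of $Z\setminus Z_0$ is the center of a good ball.

\begin{Lemma}\label{L34}
Let $B$ be good and $j$ large. If $g$ is affine, then $h_j$ is locally Lipschitz in $B\cap\{\phi_j\ne0\}$, and there
\begin{equation}\label{Raff}
|h_j|\ge c,\qquad|\na h_j|\le C .
\end{equation}
If $g''>0$, then $h_j$ is Lipschitz in $B$, and there
\begin{equation}\label{Rcon}
|h_j|\ge\frac{c|\phi_j|}{\mu_j+|\phi_j|},\qquad |\na h_j|\le C|\na y_j|+\frac{C|\na\phi_j|}{\mu_j+|\phi_j|}.
\end{equation}
The constants $c,C>0$ do not depend on $j$.
\end{Lemma}

\begin{proof}
Where $u_j$ is an endpoint of $[a-t_j,b+t_j]$, we have $|h_j|\ge c$ because $B$ is good. If $g$ is affine, $u_j$ is locally equal to one endpoint in $\{\phi_j\neq0\}$. This gives \eqref{Raff}.

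Let $g''>0$. Where $u_j$ is not an endpoint, $|\phi_j|/\mu_j=|g'(u_j)-g'(-f(y_j))|\le C|h_j|$. Furthermore, $u_j$ is a uniformly Lipschitz function of $\ell(y_j)+\phi_j/\mu_j$, and it is locally constant where $|\phi_j|>C\mu_j$. This gives \eqref{Rcon}.
\end{proof}

\section{Estimates near the critical set}

In the first two lemmas, $\ve>0$ is arbitrary, and $y,\phi\in W^{2,s}_{\rm loc}$ for all $s<\infty$. No constant depends on $\ve$. Inequality \eqref{H1} is a form of the estimate in \cite{DS}. Inequality \eqref{H2} improves it near the zeros of the source.

\begin{Lemma}\label{L41}
Let $h$ be locally Lipschitz in an open set $O$, let $\xi\in H^1(O)\cap C_c(O)$, and let $0<\beta<1$. Then
\begin{equation}\label{H1}
\int v^{-\beta}h^2\xi^2\le C\int\big(v^{2-\beta}|\na\xi|^2+v^{1-\beta}|\na h|\xi^2\big).
\end{equation}
If $1<\tau<2$, $(n-1)(\tau-1)<1$ and $q=v+|h|^{2/\tau}$, then
\begin{equation}\label{H2}
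\int\Big(\frac qv\Big)^\beta\xi^2\le C\int\big(\xi^2+v^{2-\tau}|\na\xi|^2+v^{2-\beta}q^{\beta-2\tau}|\na h|^2\xi^2\big).
\end{equation}
The constants depend only on $n,p,\beta,\tau$.
\end{Lemma}

\begin{proof}
Write $(\na V)_{il}=\partial_lV_i$, $M=w\na^2y$ and $D=|M|$. Then $|h|+|\na V|+|\na v|\le CD$. For every compactly supported $W\in H^1(O;\R^n)$,
\begin{equation}\label{null}
\int\tr(\na V\,\na W)=\int\Div V\,\Div W=-\int h\Div W .
\end{equation}
For $s\ge0$ put
\[
Q_s=\tr(\na V\,\na V)-s\,v^{-1}\na v\cdot(\na V)V .
\]
At a given point choose coordinates with $\na y=|\na y|e_1$. Let $\iota=|\na y|^2/\rho^2$ and $\lambda=1+(p-2)\iota\in[p-1,1]$. Then $\na V=\mathrm{diag}(\lambda,1,\dots,1)M$ and
\[
v^{-1}\na v\cdot(\na V)V=(p-1)\iota\Big(\lambda M_{11}^2+\sum_{i>1}M_{1i}^2\Big).
\]
Since $(p-1)\iota\le\lambda$,
\[
Q_s\ge(1-s)\lambda^2M_{11}^2+(2-s)\lambda\sum_{i>1}M_{1i}^2+\sum_{i,l>1}M_{il}^2 .
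\]
Also $\lambda M_{11}=-h-\sum_{i>1}M_{ii}$, so that $\lambda^2M_{11}^2\le(1+\delta)(n-1)\sum_{i,l>1}M_{il}^2+C_\delta h^2$ for every $\delta>0$. Therefore
\begin{equation}\label{Q}
Q_\beta\ge cD^2,\qquad Q_\tau\ge cD^2-Ch^2 .
\end{equation}
To get \eqref{H1}, take $W=v^{-\beta}\xi^2V$ in \eqref{null}, write the right-hand side as $\int\na h\cdot W$, and use \eqref{Q} and Young's inequality.

For \eqref{H2}, put
\[
\omega=v^{-\beta}q^{\beta-\tau},\qquad d=v/q\in(0,1],\qquad G=vq^{-\tau/2}|\na h|,\qquad W=\omega\xi^2V .
\]
From $|\na q-\na v|\le2q^{1-\tau/2}|\na h|$ we obtain
\[
\big|v\na\omega+\big((1-d)\beta+d\tau\big)\omega\na v\big|\le C\omega G,\qquad v|\na d|\le Cd(D+G).
\]
Since $Q_s$ is affine in $s$, \eqref{Q} gives
\[
\tr(\na V\,\na W)\ge\omega(cD^2-Cdh^2)\xi^2-C\omega D|\xi|\big(G|\xi|+v|\na\xi|\big).
\]
On the right-hand side of \eqref{null} we integrate only the portion $(1-d)h$ by parts:
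\begin{align*}
-\int h\Div W&=\int\na\big((1-d)h\big)\cdot W-\int dh\Div W\\
&\le\int\omega q^{\tau/2}G\xi^2+C\int\omega d|h||\xi|\big((D+G)|\xi|+v|\na\xi|\big).
\end{align*}
Now $\omega q^\tau=d^{-\beta}$, and hence $\omega dh^2\le d^{1-\beta}\le1$. Young's inequality yields
\[
\int\omega D^2\xi^2\le C\int\big(\xi^2+d^{-\beta/2}\omega^{1/2}G\xi^2+\omega G^2\xi^2+\omega v^2|\na\xi|^2\big).
\]
At each point either $d\ge1/2$ or $q^\tau\le4h^2$. Thus $d^{-\beta}\le2+C\omega D^2$. We may therefore replace the left-hand side by $\int d^{-\beta}\xi^2$, and absorb the second term on the right by Young's inequality. Since $\omega\le v^{-\tau}$, this proves \eqref{H2}.
\end{proof}

The next lemma is a Caccioppoli inequality whose right-hand side does not contain the singular weight. It is here that $\theta<1$ is needed.

\begin{Lemma}\label{L42}
Let $p>3/2$ and $\Lambda\ge1$. Suppose that $v\le\Lambda$ and $|L\phi|\le\Lambda$ in $B_1$. Suppose also that $h$ is locally Lipschitz in $O=B_1\cap\{\phi>0\}$, with
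\begin{equation}\label{hyp}
|h|\ge\Lambda^{-1},\qquad|\na h|\le\Lambda\big(1+|h||\na\phi|/\phi\big)\qquad\text{in }O.
\end{equation}
There are $N>1$ and $\gamma>0$ depending only on $p$, and $C=C(n,p,\Lambda)$, such that
\begin{equation}\label{cacc}
\int\eta^{2N}|\na\phi_+|^2\le C\big(1+\|\na\eta\|_{L^\infty}^{2N}\big)\int_{\{\eta>0\}}(\phi_+^2+\phi_+)
\end{equation}
for all $\eta\in C_c^\infty(B_1)$ with $0\le\eta\le1$, and
\begin{equation}\label{flux}
\int_{B_{1/2}}v^{-\gamma}w|\na\phi_+|\le C\Big(1+\int_{B_1}\phi_+^2\Big).
\end{equation}
\end{Lemma}

\begin{proof}
Fix $\beta\in(\theta,1)$ and put $N=\beta/(\beta-\theta)$. For $1<m\le2$ let $\xi=\phi_+^{m/2}$ and
\[
X=\int\eta^{2N}w|\na\xi|^2,\qquad Y=\int\eta^{2N}v^{-\beta}h^2\xi^2,\qquad T=\int w|\na(\eta^N)|^2\xi^2 .
\]
Test $L\phi$ with $\eta^{2N}\big((\phi_++\delta)^{m-1}-\delta^{m-1}\big)$ and let $\delta\to0$. This shows that $\xi\in H^1_{\rm loc}(B_1)$ and
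\[
X\le CT+C\int\eta^{2N}\phi_+^{m-1}.
\]
Next apply \eqref{H1} to $\eta^N(\xi-\delta)_+$, which has compact support in $O$, and let $\delta\to0$. We have $v^{2-\beta}\le Cw$, and \eqref{hyp} gives $v^{1-\beta}|\na h|\xi^2\le C\xi^2+Cv^{1-\beta}|h|\xi|\na\xi|$. By Young's inequality,
\[
Y\le C\Big(X+T+\int\eta^{2N}\xi^2\Big).
\]
Finally, since $1/N+\theta/\beta=1$, for every $\delta>0$,
\[
w|\na(\eta^N)|^2=N^2(v^{-\beta}\eta^{2N})^{\theta/\beta}|\na\eta|^2\le\delta v^{-\beta}\eta^{2N}+C_\delta|\na\eta|^{2N}.
\]
Thus $T\le\delta\Lambda^2Y+C_\delta\int|\na\eta|^{2N}\xi^2$. For small $\delta$ the three estimates give
\begin{equation}\label{XY}
\int\eta^{2N}\big(w|\na\xi|^2+v^{-\beta}\xi^2\big)\le C\big(1+\|\na\eta\|_{L^\infty}^{2N}\big)\int_{\{\eta>0\}}(\phi_+^m+\phi_+^{m-1}).
\end{equation}
Since $w\ge\Lambda^{-\theta}$, the case $m=2$ gives \eqref{cacc}. For \eqref{flux}, take $m$ so close to $1$ that $2\gamma:=\beta(2-m)/m-\theta>0$. In $O$,
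\[
v^{-\gamma}w|\na\phi|\le w\phi^{m-2}|\na\phi|^2+(v^{-\beta}\phi^m)^{(2-m)/m}\le Cw|\na\xi|^2+v^{-\beta}\xi^2+1,
\]
and \eqref{XY} applies.
\end{proof}

The last lemma concerns the unregularized operator. It puts a bump of definite size on a nearly flat state, with a bounded change of the source and no change outside a ball. Its proof, and that of Theorem \ref{T1}(i), use the following elementary fact: for nonnegative numbers $I_i$,
\begin{equation}\label{fast}
I_{i+1}\le C^{i+1}I_i^{1+\delta}\ \text{ for all }i\ge0,\quad I_0\le c(C,\delta)\qquad\Longrightarrow\qquad I_i\to0 .
\end{equation}

\begin{Lemma}\label{L43}
There are $c_*,C_*>0$, depending only on $n$ and $p$, with the following property. If $\|Y\|_{C^1(\overline B_1)}+\|\Delta_pY\|_{L^\infty(B_1)}\le c_*$, then there is $z\in C^1_c(B_1)$ with
\[
0\le z\le C_*,\qquad\int z\ge c_*,\qquad|\Delta_p(Y+z)-\Delta_pY|\le1 .
\]
\end{Lemma}

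\begin{proof}
Let $\chi$ be the indicator function of $B_{1/4}$, and let $z\in W^{1,p}_0(B_1)$ minimize
\[
\int_{B_1}\Big(\frac1p|\na(Y+z)|^p+z\Delta_pY-\chi z+(1-\chi)z_+\Big).
\]
Put $W=|\na(Y+z)|^{p-2}\na(Y+z)-|\na Y|^{p-2}\na Y$. The inverse of the map $\zeta\mapsto|\zeta|^{p-2}\zeta$ is $\zeta\mapsto|\zeta|^{p'-2}\zeta$, with $p'=p/(p-1)>2$. Hence $W\cdot\na z\ge c|W|^{p'}$. The Euler equation is
\begin{equation}\label{EL}
-\Div W=\chi-(1-\chi)\vartheta,
\end{equation}
where $0\le\vartheta\le1$, $\vartheta=1$ on $\{z>0\}$ and $\vartheta=0$ on $\{z<0\}$. Testing with $\min(z,0)$ shows that $z\ge0$.

For $Y=0$ the unique minimizer $z_0$ is radial. With $R=2^{1/n}/4\le1/2$, it satisfies $-\Delta_pz_0=1$ in $B_{1/4}$ and $-\Delta_pz_0=-1$ in $B_R\setminus B_{1/4}$. It is positive in $B_R$ and zero outside. As $\|Y\|_{C^1}+\|\Delta_pY\|_{L^\infty}\to0$, the minimizers converge to $z_0$ weakly in $W^{1,p}_0$, and in $C^1_{\rm loc}(B_1)$ by the interior estimate.

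Let $E_s=\{x:\big||x|-3/4\big|<s\}$ and $I(s)=\int_{E_s}z$ for $1/16\le s\le1/8$. Then $z\to0$ in $C^1(\overline E_{1/8})$. In particular $|\na z|\le1$ there, so $\sup_{E_s}z\le CI(s)^{1/(n+1)}$. Test \eqref{EL} with $\eta^pz$, where $0\le\eta\in C^\infty_c(E_{1/8})$. Young's inequality gives $\int\eta^pz\le C\int z^p|\na\eta|^p$. Hence
\[
I(s)\le C(s'-s)^{-p}I(s')^{1+\frac{p-1}{n+1}},\qquad 1/16\le s<s'\le1/8 .
\]
By \eqref{fast}, $z=0$ in $E_{1/16}$ when $c_*$ is small. The restriction of $z$ to $B_{3/4}$, extended by zero, has the required properties.
\end{proof}

\section{Proof of the main result}

In this section $0<\theta<1$, and $(\mu,\bpsi)$ is the multiplier of Proposition \ref{P33}. It remains to prove (i) and (ii).

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}(i).}
By \eqref{max},
\begin{equation}\label{onZ}
\bpsi=\mu\ell(\by)\qquad\text{a.e. on }Z\setminus Z_0 .
\end{equation}
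If $\mu=0$, the assertion follows. Otherwise we divide $(\mu_j,\psi_j)$ by $\mu_j$, and so assume $\mu_j=\mu=1$. The estimates \eqref{basic}--\eqref{Rcon} remain valid.

Almost every $x_0\in Z\setminus Z_0$ has the following properties. It is a point of density of $Z$. It is a Lebesgue point of $k$, and of the map $x\mapsto f^0_y(x,\cdot)\in C([-R,R])$, where $R=\|\by\|_{L^\infty}+1$. With $y_0=\by(x_0)$ and $u_0=-f(y_0)$, we have $a<u_0<b$ and
\[
k(x_0)=k_0:=f'(y_0)g'(u_0)-f^0_y(x_0,y_0).
\]
Fix such a point, say $x_0=0$. We show that $k_0=0$. All balls below lie in one good ball, and $o(\cdot)$ refers to $r\to0$. Put
\[
P(r)=r^{-1}\sup_{B_r}|\bar V|,\qquad M(r)=\|\bpsi-\ell(y_0)\|_{L^\infty(B_r)} .
\]
If $\Phi\ge0$ is locally bounded on $(0,r_0]$ and $s\ge0$, then iteration shows that
\begin{equation}\label{iter}
\Phi(r/2)\le o(1)\big(\Phi(r)+r^s\big)\qquad\Longrightarrow\qquad\Phi(r)=o(r^s).
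\end{equation}

\emph{Step 1: scaling.} For $r,\lambda,\nu>0$ and $x\in B_1$ define
\[
Y_j(x)=\frac{y_j(rx)-y_0}{r(r\lambda)^{1+\theta}},\qquad\Psi_j(x)=\frac{\psi_j(rx)-\ell(y_0)}{\nu},
\]
and define $\bar Y,\bar\Psi$ from $\by,\bpsi$ in the same way. We mark with a tilde the quantities associated with $Y_j$ and the parameter $\ve_j(r\lambda)^{-1-\theta}$. Then
\begin{equation}\label{scale}
\tilde v_j(x)=\frac{v_j(rx)}{r\lambda},\qquad\tilde h_j(x)=\frac{h_j(rx)}\lambda,\qquad\tilde L_j\Psi_j(x)=\frac{r^{2+\theta}\lambda^\theta}{\nu}\,k_j(rx),
\end{equation}
and $-\Delta_p\bar Y(x)=\bh(rx)/\lambda$.

Suppose that $\lambda=\lambda(r)\ge P(r)$ and $|\bh|\le C\lambda$ in $B_r$. Then $\bar Y(0)=0$, $|\na\bar Y|\le1$ and $|\Delta_p\bar Y|\le C$. So $\bar Y$ is bounded in $C^{1,\alpha}(\overline B_{1/2})$. Since $0$ is a point of density of $Z$, it follows that $\na\bar Y\to0$ uniformly in $B_{1/2}$. That is,
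\begin{equation}\label{Pdec}
P(r/2)=o(\lambda(r)).
\end{equation}
Taking $\lambda=P(r)+1$ and using \eqref{iter}, we find that $P(r)\to0$.

\emph{Step 2: decay of the adjoint state.} Put $\kappa=(2+\theta)/(1-\theta)$, and choose
\[
\lambda=1,\quad\nu=M(r)+r^{2+\theta}\quad\text{if $g$ is affine};\qquad\lambda=\nu=P(r)+M(r)+r^\kappa\quad\text{if }g''>0 .
\]
In both cases $|\bar\Psi|\le1$. By \eqref{scale}, for small $r$ and then large $j$, we have $\tilde v_j\le2$ and $|\tilde L_j\Psi_j|\le C$.

Fix $t\in(0,1)$. We claim that for $r$ small, $j$ large and all $t'\ge t$, the functions $\pm\Psi_j-t'$ satisfy \eqref{hyp} with $\Lambda=C/t$. For affine $g$ this follows from \eqref{Raff}, as $\ell$ is constant. Let $g''>0$. Since $\lambda$ is bounded, $|\na y_j|\le Cr\lambda$ and $|y_j-y_0|\le Cr^2\lambda$ in $B_r$ for large $j$. So $\phi_j(r\,\cdot)/\lambda$ and $\Psi_j$ differ by at most $Cr^2$ in $C^1(\overline B_1)$. If $Cr^2\le t/2$, then \eqref{Rcon} and the boundedness of $\phi_j$ give
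\[
|\tilde h_j|\ge c|\Psi_j|,\qquad|\na\tilde h_j|\le C(1+|\na\Psi_j|)\qquad\text{on }\{|\Psi_j|>t\}.
\]
This proves the claim.

Apply \eqref{cacc} and let $j\to\infty$ with $r$ fixed. By weak lower semicontinuity,
\[
\int\eta^{2N}|\na(\pm\bar\Psi-t')_+|^2\le C_t\big(1+\|\na\eta\|_{L^\infty}^{2N}\big)\,\big|\{\pm\bar\Psi>t'\}\cap\{\eta>0\}\big| .
\]
Let $I_i$ be the measure of the part of $\{\pm\bar\Psi>(2-2^{-i})t\}$ in the ball of radius $(1+2^{-i})/2$. Sobolev's inequality, with some exponent $s>2$, gives $I_{i+1}\le C_t^{i+1}I_i^{s/2}$, where $C_t$ does not depend on $r$. By \eqref{onZ}, $|\bar\Psi|<t$ a.e.\ on the rescaled critical set for small $r$. So $I_0\to0$ as $r\to0$, and \eqref{fast} yields $|\bar\Psi|\le2t$ in $B_{1/2}$ for small $r$. Since $t$ is arbitrary,
\begin{equation}\label{Mdec}
M(r/2)=o(\nu(r)).
\end{equation}

\emph{Step 3: conclusion for affine $g$.} By \eqref{Mdec} and \eqref{iter}, $M(r)=o(r^{2+\theta})$. Now rescale with $\lambda=1$ and $\nu=r^{2+\theta}$. By \eqref{Raff}, we can apply \eqref{flux} to $\pm\Psi_j$, with constants independent of $r$. This gives
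\[
\limsup_{j\to\infty}\int_{B_{1/2}}\tilde w_j|\na\Psi_j|\le CP(r)^\gamma .
\]
Test $\tilde L_j\Psi_j=k_j(r\,\cdot)$ with a fixed $\eta\in C_c^\infty(B_{1/2})$ of integral one, and let $j\to\infty$. Then $|\int k(rx)\eta(x)\,dx|\le CP(r)^\gamma$. Letting $r\to0$, we get $k_0=0$.

\emph{Step 4: conclusion for $g''>0$.} By \eqref{max}, $\bu$ is a Lipschitz function of $\bpsi$, and this function takes the value $u_0$ at $\ell(y_0)$. Thus in $B_r$,
\[
|\bu-u_0|\le CM(r),\qquad|\bh|\le|\bu-u_0|+|f(\by)-f(y_0)|\le C\big(M(r)+P(r)\big).
\]
So \eqref{Pdec} holds with the $\lambda$ of Step 2. Together with \eqref{Mdec} and \eqref{iter}, it gives
\begin{equation}\label{flat}
P(r)+M(r)+\|\bh\|_{L^\infty(B_r)}+\|\bu-u_0\|_{L^\infty(B_r)}=o(r^\kappa).
\end{equation}

Suppose that $k_0\neq0$. Fix $\delta\in(0,1)$ and rescale with $\lambda=\delta r^\kappa$. By \eqref{flat}, Lemma \ref{L43} applies to $\bar Y$ and to $-\bar Y$ for small $r$. We obtain $z\in C^1_c(B_1)$ with
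\[
|z|\le C_*,\qquad k_0\int z\ge c_*|k_0|,\qquad|\Delta_p(\bar Y+z)-\Delta_p\bar Y|\le1 .
\]
Define
\[
E=r(r\lambda)^{1+\theta}=\delta^{\theta-1}\lambda^2,\qquad y(x)=\by(x)+Ez(x/r),\qquad u=-\Delta_py-f(y).
\]
The function $e=\Delta_p\by-\Delta_py$ is the divergence of a field with compact support in $B_r$. So $\int e=0$. Also $|e|\le\lambda$ and $u-\bu=e-(f(y)-f(\by))$. Since $E=o(\lambda)$, \eqref{flat} shows that $|u-u_0|+|\bu-u_0|\le2\lambda$ in $B_r$ for small $r$. Outside $B_r$ nothing has changed. Hence $(y,u)$ is admissible.

Expanding $g$ at $u_0$ and using the choice of $x_0$, we get
\begin{align*}
J(y,u)-J(\by,\bu)&\le\int_{B_r}\Big(f^0(x,y)-f^0(x,\by)-g'(u_0)\big(f(y)-f(\by)\big)\Big)+C\lambda^2r^n\\
&=-Er^n\Big(k_0\int z+o(1)\Big)+C\lambda^2r^n\\
&\le\lambda^2r^n\Big(C-\delta^{\theta-1}\big(c_*|k_0|+o(1)\big)\Big).
\end{align*}
Here $C$ depends only on $g$ and $n$. Since $\theta<1$, the last expression is negative if first $\delta$ and then $r$ is chosen small. This contradicts optimality, so $k_0=0$. \hfill$\Box$

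\medskip
\noindent\textbf{Proof of Theorem \ref{T1}(ii).}
Let $B$ be a good ball, and $B'$ the concentric ball of half its radius. It suffices to show that for some $\gamma>0$ and all large $j$,
\begin{equation}\label{tight}
\int_{B'}v_j^{-\gamma}w_j|\na\psi_j|\le C .
\end{equation}
Indeed, for each $\delta>0$ the fluxes $A_j\na\psi_j$ converge weakly to $\sigma$ in $L^2(B'\cap\{|\bar V|\ge\delta\})$. By \eqref{tight}, their $L^1$ norm over $B'\cap\{|\bar V|<\delta\}$ is at most $C\delta^\gamma$ for large $j$. Hence $\sigma\in L^1(B')$, and $A_j\na\psi_j\to\sigma$ weakly in $L^1(B')$. Then \eqref{adjj}, \eqref{old} and a partition of unity give \eqref{dist}.

If $g$ is affine, \eqref{tight} follows from \eqref{Raff} and \eqref{flux}, applied to $\pm\phi_j$ after scaling $B$ to $B_1$.

Now let $g''>0$. We drop the index $j$. The functions $v,h,\phi$ are uniformly bounded, and $w\ge c$. Since $|\na(A\na y)|\le Cw|\na^2y|\le C|\na V|$, Lemma \ref{L31}(b) shows that
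\[
L\phi=k+\mu\Div\big(\ell'(y)A\na y\big)
\]
is uniformly bounded in $L^1(\Om)$. Also, $\phi$ is constant on $\partial\Om$. Let $\delta\in(0,1)$ and $T(t)=\int_0^t(|s|+\varsigma)^{\delta-1}ds$. Test $L\phi$ with $T(\phi)-T(\phi|_{\partial\Om})$ and let $\varsigma\downarrow0$. We get
\begin{equation}\label{small}
\int_{\{\phi\ne0\}}w|\phi|^{\delta-1}|\na\phi|^2\le C_\delta .
\end{equation}
On $\{\phi=0\}$ we have $\na\phi=0$ a.e., so terms containing $\na\phi$ are understood to vanish there.

Condition \eqref{pn} is equivalent to $(n-1)(2\theta-1)<1$. Since $\theta<1$, we can choose $\tau$ with
\[
\max\{1,2\theta\}<\tau<\frac{4+2\theta}3,\qquad(n-1)(\tau-1)<1 .
\]
Next choose $\theta<\theta_1<\beta<1$ with $2\theta_1<\tau$. Finally choose $\delta>0$ so small that
\begin{equation}\label{par}
2+\theta-2\tau\ge-\frac{(1-\delta)\tau}2,\qquad\frac{(1+\delta)\theta_1}\beta\le1-\delta,\qquad\frac{2\theta_1}\tau\le1-\delta .
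\end{equation}

Let $\zeta=\mu+|\phi|$, so that $\zeta|h|\ge c|\phi|$ by \eqref{Rcon}. We apply \eqref{H2} to $\xi=\eta\zeta^{(1+\delta)/2}$, where $\eta\in C_c^\infty(B)$ equals one on $B'$. The first two terms on its right-hand side are bounded, by \eqref{small}. The coefficient in the third term satisfies both
\[
v^{2-\beta}q^{\beta-2\tau}\le v^{2-2\tau}\qquad\text{and}\qquad v^{2-\beta}q^{\beta-2\tau}\le wq^{2+\theta-2\tau}\le Cw|h|^{\delta-1}.
\]
Using \eqref{Rcon} and $|\na y|\le Cv$, we obtain
\[
v^{2-\beta}q^{\beta-2\tau}|\na h|^2\xi^2\le Cv^{4-2\tau}+Cw(\zeta|h|)^{\delta-1}|\na\phi|^2\le C+Cw|\phi|^{\delta-1}|\na\phi|^2 .
\]
So the third term is bounded as well, and
\[
\int_{B'}\zeta^{1+\delta}|h|^{2\beta/\tau}v^{-\beta}\le C .
\]
By \eqref{par}, the power $\theta_1/\beta<1$ of this integrand is at least $c(\zeta|h|)^{1-\delta}v^{-\theta_1}$. Therefore
\[
\int_{B'}|\phi|^{1-\delta}v^{-\theta_1}\le C .
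\]
With $\gamma=(\theta_1-\theta)/2$, this estimate, \eqref{small} and the Cauchy--Schwarz inequality give $\int_{B'}v^{-\gamma}w|\na\phi|\le C$. Since $w|\na\psi-\na\phi|\le Cv$, \eqref{tight} follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{C1}.}
By \eqref{max}, $\bpsi=\mu g'(\bu)$ a.e.\ on $\{a<\bu<b\}$. So the first claim in (a) is Theorem \ref{T1}(i). In $\Om\setminus Z$ the equations are locally uniformly elliptic, and $\by,\bpsi\in W^{2,s}_{\rm loc}(\Om\setminus Z)$ for all $s$. Hence $\sigma\in H^1_{\rm loc}(\Om\setminus Z)$, and $k=-\Div\sigma=0$ a.e.\ on every level set of $\bpsi$ in $\Om\setminus Z$. This gives the second claim.

In (b), part (a) shows that $y_d=\by-\ell(\by)f'(\by)$ a.e.\ on $Z\cap\{a<\bu<b\}$. The right-hand side is a $C^1$ function whose gradient vanishes on $Z$. So $\na y_d=0$ a.e.\ on this set, which is therefore null. \hfill$\Box$

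\section{Examples}

Let $1<p\le3/2$, so that $\theta\ge1$. The following two examples prove Theorem \ref{T2}.

\begin{Example}[All small targets are ignored]
Let $(y,u)$ be admissible for \eqref{model}. Testing the state equation with $\big((|y|+\delta)^{p-1}-\delta^{p-1}\big)\operatorname{sgn}y$ gives
\[
(p-1)\int_\Om(|y|+\delta)^{p-2}|\na y|^p\le\int_\Om|u||y|^{p-1}.
\]
Apply Poincar\'e's inequality in $W_0^{1,p}$ to $(|y|+\delta)^m-\delta^m$, where $m=2(p-1)/p$, and let $\delta\to0$. With the Cauchy--Schwarz inequality, this yields $\int|y|^{2(p-1)}\le C\int u^2$. The admissible states are uniformly bounded and $2(p-1)\le1$. Hence $\int|y|\le C_1\int u^2$, and
\[
J(y,u)-J(0,0)\ge\Big(\frac12-C_1\|y_d\|_{L^\infty}\Big)\int_\Om u^2 .
\]
So $(0,0)$ is the unique optimal pair if $\|y_d\|_{L^\infty}<1/(2C_1)$. For this pair, $Z=\Om$, $Z_0=\emptyset$ and $\sigma=0$. Conditions \eqref{nontriv} and \eqref{max} force $\bpsi=0$ and $\mu=1$, so $k=y_d$. This proves Theorem \ref{T2}(a).
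\end{Example}

\begin{Example}[The adjoint equation fails on a sphere]
Let $n\ge2$, $\Om=\{1<|x|<2\}$, $f=0$, $[a,b]=[1,2]$ and $f^0=-(3+x_1)y$. Let $g=0$ or $g=(u-2)^2$. By the comparison principle, $\bu\equiv2$ is optimal. Its state is radial, and with $r=|x|$,
\[
r^{n-1}|\by'|^{p-2}\by'=\frac2n(R^n-r^n)
\]
for some $R\in(1,2)$. Thus $Z=\{|x|=R\}$ and $Z_0=\emptyset$. The weight $w=|\by'|^{p-2}$ is comparable to $|r-R|^{-\theta}$, which is not integrable at $R$.

Suppose that $\mu\ge0$, $\bpsi\in H^1_0(\Om)$, $\sigma\in L^1_{\rm loc}(\Om)$, and that \eqref{dist} holds. Let $\mathcal Y$ be a spherical harmonic with eigenvalue $\Lambda\ge0$, and put
\[
\varphi(r)=\int_{S^{n-1}}\bpsi(r\omega)\mathcal Y(\omega)\,d\omega,\qquad F=(p-1)r^{n-1}w\varphi' .
\]
Then $\varphi\in H^1_0(1,2)$. The integrability of the radial and tangential parts of $\sigma$ shows that $F$ and $\Lambda w\varphi$ belong to $L^1_{\rm loc}(1,2)$. By \eqref{dist},
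\begin{equation}\label{ode}
-F'+\Lambda r^{n-3}w\varphi=\mu r^{n-1}\int_{S^{n-1}}(3+r\omega_1)\mathcal Y(\omega)\,d\omega\qquad\text{in }\mathcal D'(1,2).
\end{equation}
In particular $F$ is continuous. If $\Lambda>0$, the integrability of $w\varphi$ forces $\varphi(R)=0$.

Suppose that $\mu>0$, and take $\mathcal Y=\omega_1$. The right-hand side of \eqref{ode} is then positive. The maximum principle on $(1,R)$ and on $(R,2)$ gives $\varphi\ge0$. Hence $F(R)=0$, since otherwise $\varphi$ would change sign at $R$. For $r>R$ put $I(r)=\int_R^rw\varphi$. Then \eqref{ode} gives $F\le CI$, so that
\[
\varphi(r)\le C(r-R)^{1+\theta}I(r),\qquad I'=w\varphi\le CI .
\]
By Gronwall's lemma $\varphi=0$ on $(R,2)$, which contradicts \eqref{ode}.

Thus $\mu=0$. If $\Lambda>0$, the maximum principle on the two intervals gives $\varphi=0$. If $\Lambda=0$, then $F$ is constant, so $\varphi$ is monotone and again zero. Therefore $\bpsi=0$. This proves Theorem \ref{T2}(b).
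\end{Example}

\end{document}
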